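\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathcal I}
\newcommand{\J}{\mathcal J}
\newcommand{\K}{\mathcal K}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}

\title{A short justification of indirect continuation\\
in geotechnical stability analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the shear strength reduction method, the factor of safety can be found by
prescribing the work of the load and letting it tend to infinity. Sysala,
B\'ere\v{s}, B\'ere\v{s}ov\'a, Haslinger, Kru\v{z}\'ik and Luber justified this
technique for an abstract family of convex minimization problems. We give a short
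elementary proof of their main theorem, with all its conclusions and fewer
assumptions. The idea is to impose an upper bound on the work and to take the first
reduction factor at which a minimizer reaches this bound. The same argument covers
the limit load method. Examples in closed form complete the paper.
\end{abstract}

\noindent\textbf{Key words.} parametric convex optimization, continuation, shear
strength reduction, factor of safety

\noindent\textbf{MSC codes.} 90C25, 90C31, 74C05

\section{Introduction}

The \emph{factor of safety} (FoS) measures how far a slope or another structure is
from collapse. In a discretized elasto-plastic (EP) model, it is the value of a scalar
parameter at which the equilibrium equations cease to be solvable. Increasing this
parameter directly is unreliable, since a missing solution is hard to tell from a slow
solver. \emph{Indirect continuation} prescribes the work $\omega$ of the external
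forces instead and treats the parameter as an unknown.

In the \emph{limit load} (LL) method, the parameter multiplies the load, and
\emph{limit analysis} (LA) gives a variational formula for its critical value
\cite{T85}. Indirect continuation for this method is due to \cite{SHHC15,CHKS15} and
was extended to function spaces in \cite{HRS15}. Its justification rests on the fact
that the load factor is the Lagrange multiplier of the work constraint.

In the \emph{shear strength reduction} (SSR) method \cite{GL99,SHMT21}, the parameter
weakens the material. It enters the energy nonlinearly and is no longer a multiplier.
Sysala et al.\ \cite{S} proved that indirect continuation still works: the extended
system is solvable for every $\omega$ above an initial value, and the resulting
parameter tends monotonically to FoS. This is \cite[Theorem~5.5]{S}, which they call
their main result; see \cite{SBBL25} for its use in 3D computations.

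The only earlier proof known to us is that of \cite{S}. It needs a characterization of
coercivity (Lemma~2.1 there), a description of the solution sets up to FoS
(Theorem~5.1), a three-case analysis showing that the work is unbounded (Lemma~5.2),
and two results on one-sided limits of the work (Lemmas~5.3 and~5.4). Two threshold
parameters are then shown to agree, and two solutions are interpolated. Our proof
differs from it in three respects.

First, it follows two continuous real functions in place of the solution sets. These
are the minimal energies on a half-space and on its boundary hyperplane. Both are
finite on either side of FoS, so no analysis at FoS is needed, and the required
parameter is the first point where they meet.

Second, its only auxiliary result is the continuity of an optimal value. This is a
standard variant of Berge's theorem \cite{B63}, and we prove it in a few lines. No
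result of \cite{S} is used.

Third, it dispenses with two of the three coercivity assumptions of \cite{S} and with
the monotonicity of the energy in the parameter.

Section~\ref{sec_problem} fixes the setting and proves the auxiliary lemma, and
Section~\ref{sec_F} proves the main theorem. The later sections are supplementary.
Section~\ref{sec_b} treats the LL and LA methods, Section~\ref{sec_ex} contains
examples, including counterexamples to some other statements of \cite{S}, and
Section~\ref{sec_concl} concludes.

\section{Algebraic problem and assumptions}
\label{sec_problem}

Fix $b\in\R^n$, $\lambda_0\in[0,1]$ and mappings $F_\lambda\colon\R^n\to\R^n$,
$\lambda\ge\lambda_0$. The solution sets and FoS, which may be infinite, are
\begin{gather*}
\K_\lambda:=\{u\in\R^n \mid F_\lambda(u)=b\},\\
\lambda^*:=\sup\{\bar\lambda\ge\lambda_0 \mid \K_\lambda\ne\emptyset
\text{ for all }\lambda\in[\lambda_0,\bar\lambda]\}.
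\end{gather*}
We use the following assumptions, numbered as in \cite{S}.
\begin{itemize}
\item[$(\B_1)$] $b\ne0$, and each $F_\lambda$ is continuous and vanishes at $0$.
\item[$(\B_2)$] $F_\lambda=\nabla\I_\lambda$ for a convex $C^1$ function
$\I_\lambda\colon\R^n\to\R$ with $\I_\lambda(0)=0$. We write
$\J_\lambda(v):=\I_\lambda(v)-b^\top v$.
\item[$(\B_3)$(i)] $\J_{\lambda_0}$ is coercive.
\item[$(\B_4)$] $\I_\lambda(v)\ge c_{1,\lambda}\|v\|-c_{2,\lambda}$ for all $v$, with
constants $c_{1,\lambda}>0$ and $c_{2,\lambda}\ge0$.
\item[$(\B_6)$] $(\lambda,v)\mapsto\I_\lambda(v)$ is continuous on
$[\lambda_0,+\infty)\times\R^n$.
\item[$(\B_7)$] There are $v_\lambda\in\R^n$ with $\J_\lambda(v_\lambda)\to-\infty$ as
$\lambda\to+\infty$.
\item[$(\B_8)$] If $\lambda_1<\lambda_2$, $u_1\in\K_{\lambda_1}$ and
$u_2\in\K_{\lambda_2}$, then $b^\top u_1\le b^\top u_2$.
\end{itemize}
The version of $(\B_8)$ with $b^\top u_1<b^\top u_2$ is denoted by $(\B_8)^+$.

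\begin{remark}
\label{rem_unused}
Theorem~5.5 of \cite{S} has three further assumptions, which we do not need. For
$\bar\lambda>\lambda_0$, $(\B_3)$(ii) requires $\J_\lambda$ to be coercive for all
$\lambda\in[\lambda_0,\bar\lambda)$ if $\J_{\bar\lambda}$ is bounded below, and
$(\B_3)$(iii) requires $\J_{\bar\lambda+\epsilon}$ to be coercive for some
$\epsilon>0$ if $\J_{\bar\lambda}$ is coercive. Finally, $(\B_5)$ requires
$\I_\lambda(v)$ to be nonincreasing in $\lambda$.
\end{remark}

Critical points of a convex function are its minimizers. Hence $\K_\lambda$ is the set
of minimizers of $\J_\lambda$, and $\I_\lambda\ge\I_\lambda(0)=0$. By $(\B_3)$(i), the
set $\K_{\lambda_0}$ is nonempty and compact, so we can choose
$u_0\in\K_{\lambda_0}$ with
\[
b^\top u_0=\omega_0:=\min_{u\in\K_{\lambda_0}}b^\top u .
\]

\begin{lemma}
\label{lem}
Assume $(\B_2)$, $(\B_4)$ and $(\B_6)$. Let $C\subset\R^n$ be a nonempty closed convex
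set on which $b^\top v$ is bounded above. Then $\min_C\J_\lambda$ is attained and
depends continuously on $\lambda\ge\lambda_0$.
\end{lemma}

\begin{proof}
Fix $\mu\ge\lambda_0$ and $z\in C$. By $(\B_4)$, $\J_\mu$ is coercive on $C$. So there
is a closed ball $B$ centered at $z$ such that, for $\lambda=\mu$,
\[
\J_\lambda(v)>\J_\lambda(z)\quad\text{for all }v\in C\cap\partial B .
\]
By $(\B_6)$ and compactness, this remains true for $\lambda$ near $\mu$. By convexity
along rays from $z$, it then holds for all $v\in C\setminus B$. For these $\lambda$,
we are therefore minimizing over the fixed compact set $C\cap B$, on which
$\J_\lambda\to\J_\mu$ uniformly as $\lambda\to\mu$. Both claims follow.
\end{proof}

\section{Indirect continuation for the parametrized function $F$}
\label{sec_F}

Given $\omega\ge\omega_0$, indirect continuation solves the extended system
\begin{equation}
F_\lambda(u)=b,\qquad b^\top u=\omega
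\label{ext}
\end{equation}
for the pair $(u,\lambda)$. Let $\psi(\omega)$ be the set of all
$\lambda\ge\lambda_0$ for which some $u$ satisfies \eqref{ext}. The following theorem
is \cite[Theorem~5.5]{S} without the assumptions of Remark~\ref{rem_unused}.

\begin{theorem}
\label{main}
Assume $(\B_1)$, $(\B_2)$, $(\B_3)${\rm(i)}, $(\B_4)$ and $(\B_6)$--$(\B_8)$.
\begin{itemize}
\item[\rm(a)] For every $\omega\ge\omega_0$, the system \eqref{ext} has a solution
$(u_\omega,\lambda_\omega)$ with $\lambda_\omega\in[\lambda_0,\lambda^*]\cap\R$.
\item[\rm(b)] The mapping $\psi$ is nondecreasing: if $\omega<\omega'$,
$\lambda\in\psi(\omega)$ and $\lambda'\in\psi(\omega')$, then $\lambda\le\lambda'$.
Every selection of $\psi$ tends to $\lambda^*$ as $\omega\to+\infty$.
\item[\rm(c)] Under $(\B_8)^+$, $\psi$ is single-valued and continuous on
$[\omega_0,+\infty)$.
\end{itemize}
\end{theorem}

\begin{proof}
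(a) Fix $\omega\ge\omega_0$ and put
\[
g(\lambda):=\min_{b^\top v\le\omega}\J_\lambda(v),\qquad
h(\lambda):=\min_{b^\top v=\omega}\J_\lambda(v).
\]
By Lemma~\ref{lem}, these functions are continuous on $[\lambda_0,+\infty)$. Since
$\I_\lambda\ge0$, they satisfy $-\omega\le g\le h$. Consider the property
\begin{equation}
\J_\lambda(v)\ge g(\lambda)\quad\text{for all }v\in\R^n,
\label{glob}
\end{equation}
which says that the minimizers over the half-space belong to $\K_\lambda$. It holds at
$\lambda_0$, because $u_0$ lies in the half-space. It also holds whenever
$g(\lambda)<h(\lambda)$. Indeed, a minimizer over the half-space is then an interior
point, and a local minimizer of a convex function is global.

On the other hand, \eqref{glob} fails for large $\lambda$, by $(\B_7)$ and
$g\ge-\omega$. So $g$ and $h$ agree somewhere, and by continuity we may define
\begin{equation}
\lambda_\omega:=\min\{\lambda\ge\lambda_0\mid g(\lambda)=h(\lambda)\}.
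\label{first}
\end{equation}
Property \eqref{glob} holds on $[\lambda_0,\lambda_\omega)$, where $g<h$. It holds at
$\lambda_\omega$ as well: either $\lambda_\omega=\lambda_0$, or we let
$\lambda\uparrow\lambda_\omega$ with $v$ fixed. Thus $\K_\lambda\ne\emptyset$ on
$[\lambda_0,\lambda_\omega]$, which gives $\lambda_\omega\le\lambda^*$. Let $u_\omega$
minimize $\J_{\lambda_\omega}$ on the hyperplane $b^\top v=\omega$. Then
$\J_{\lambda_\omega}(u_\omega)=h(\lambda_\omega)=g(\lambda_\omega)$, so
$u_\omega\in\K_{\lambda_\omega}$ by \eqref{glob}.

(b) Monotonicity is the contrapositive of $(\B_8)$. In particular, every
$\lambda\in\psi(\omega)$ satisfies $\lambda\le\lambda_{\omega+1}\le\lambda^*$.
Conversely, $\lambda_0\in\psi(\omega_0)$, and for $\lambda_0<\lambda<\lambda^*$ there
is $u\in\K_\lambda$. Here $b^\top u\ge b^\top u_0=\omega_0$ by $(\B_8)$, and
$\lambda\in\psi(b^\top u)$. Hence the range of $\psi$ is an interval with endpoints
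$\lambda_0$ and $\lambda^*$. For each $\lambda$ in this range, monotonicity gives
$\psi(\omega)\subset[\lambda,\lambda^*]$ for all large $\omega$. This proves the limit.

(c) By $(\B_8)^+$, solutions with different $\lambda$ have different values of
$b^\top u$, so $\psi$ is single-valued. A monotone function whose range is an interval
has no jumps, so $\psi$ is continuous.
\end{proof}

The fact that a convex constraint is either redundant or active is classical; see,
e.g., \cite[Lemma~3]{NM20}. The identification of the limit in (b) is the one used for
the LL method in \cite[Theorem~3.3]{S}. The simplification comes from the choice
\eqref{first}.

\begin{remark}
(EP interpretation.) The constraint $b^\top v\le\omega$ acts as a rigid stop. It keeps
the body in equilibrium however weak the material becomes. We reduce the strength
until the body first touches the stop. At that moment the stop does not yet exert any
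force, so the body is in equilibrium without it, and the work equals $\omega$.
\end{remark}

\section{Parametrized vector $b$ and limit analysis}
\label{sec_b}

We now recover Theorems~3.3 and~4.2 of \cite{S}. We use only the assumptions
$(\A_1)$--$(\A_3)$ of that paper: $b\ne0$, $F=\nabla\I$ for a convex $C^1$ function
$\I\colon\R^n\to\R$ with $\I(0)=0$ and $F(0)=0$, and $\I(v)\ge c_1\|v\|-c_2$ with
$c_1>0$. For $t\ge0$, put $\J_t(v):=\I(v)-tb^\top v$ and $\K_t:=\{u\mid F(u)=tb\}$.
The limit load $t^*$ is the supremum of all $\bar t\ge0$ such that $\K_t\ne\emptyset$
on $[0,\bar t\,]$. By convexity, $\I(sv)/s$ is nondecreasing in $s>0$. The LA problem
reads
\begin{equation}
t_\infty:=\inf_{b^\top v=1}\I_\infty(v),\qquad
\I_\infty(v):=\lim_{s\to+\infty}\frac{\I(sv)}{s}.
\label{LA}
\end{equation}

\begin{theorem}
\label{thm_LL}
Assume $(\A_1)$--$(\A_3)$.
\begin{itemize}
\item[\rm(a)] For each $\omega\ge0$ there is exactly one $t_\omega\ge0$ such that some
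$u_\omega\in\K_{t_\omega}$ has $b^\top u_\omega=\omega$. The function
$\omega\mapsto t_\omega$ is continuous and nondecreasing, vanishes at $0$ and tends to
$t^*$.
\item[\rm(b)] $t^*=t_\infty$. If $t^*<+\infty$, the vectors
$w_\omega:=u_\omega/\omega$, $\omega\ge1$, are bounded, and their accumulation points
as $\omega\to+\infty$ solve \eqref{LA}.
\end{itemize}
\end{theorem}

\begin{proof}
(a) We repeat the proofs of Lemma~\ref{lem} and Theorem~\ref{main} for the family
$\J_t$, starting from $t=0$, $u_0=0$ and $\omega_0=0$. Three points need checking.
On the half-space, $\J_t\ge\I-t\omega$, so $\J_t$ is coercive there and
$g(t)\ge-t\omega$. Next, a fixed $v$ with $b^\top v=\omega+1$ violates \eqref{glob} as
soon as $t>\I(v)$. Finally, $(\B_8)^+$ follows by the exchange argument of
\cite[Lemma~3.2]{S}. Namely, let $t<t'$, $u\in\K_t$ and $u'\in\K_{t'}$. These two sets
are disjoint because $b\ne0$, so $\J_t(u)<\J_t(u')$ and $\J_{t'}(u')<\J_{t'}(u)$.
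Adding gives $(t'-t)\,b^\top(u'-u)>0$.

(b) If $u\in\K_t$ and $b^\top v=1$, then $\I(sv)\ge ts+\J_t(u)$, so
$\I_\infty(v)\ge t$. Thus $t_\infty\ge t^*$, and we may assume $t^*<+\infty$. Since
$\J_{t_\omega}(u_\omega)\le\J_{t_\omega}(0)=0$,
\[
\frac{\I(sw_\omega)}{s}\le\frac{\I(u_\omega)}{\omega}\le t_\omega\le t^*
\quad\text{for }0<s\le\omega .
\]
The choice $s=1$ bounds $w_\omega$. Any accumulation point $w$ has $b^\top w=1$ and
$\I(sw)/s\le t^*$ for all $s>0$. Hence $t_\infty\le\I_\infty(w)\le t^*$.
\end{proof}

\section{Examples in closed form}
\label{sec_ex}

\begin{example}
Let $n=1$, $b=1$ and $\lambda_0=1/2$. The following families realize the three cases
distinguished in \cite[Lemma~5.2]{S}. Formula \eqref{first} covers them all.
\begin{enumerate}
\item Let $F_\lambda$ be the projection onto $[-1/\lambda,1/\lambda]$. Then
$\lambda^*=1$ and $\K_{\lambda^*}=[1,+\infty)$. We have $\psi(1)=[1/2,1]$ and
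$\psi(\omega)=\{1\}$ for $\omega>1$.
\item Let $\I_\lambda(v)=(\sqrt{1+v^2}-1)/\lambda$. Then $\lambda^*=1$,
$\K_{\lambda^*}=\emptyset$ and $\lambda_\omega=\omega/\sqrt{1+\omega^2}$.
\item Let $\I_\lambda(v)=v^2/(2\lambda)$. Then $\lambda^*=+\infty$ and
$\lambda_\omega=\omega$.
\end{enumerate}
\end{example}

Our proofs never require the energy to be bounded below at the critical parameter.
The next two examples show that the statements of \cite{S} which involve this
boundedness cannot hold as written. Theorem~5.5 of \cite{S} does not depend on them.

\begin{example}
\label{ex_bound}
Theorem~4.3 of \cite{S} asserts that $\J_{t^*}$ is bounded below if $t^*<+\infty$ and
two further assumptions hold. The first, $(\A_4)$, amounts to
$\liminf\I(sv_s)/s\ge\I_\infty(v)$ whenever $v_s\to v$ as $s\to+\infty$. It is
automatic, because $\I(sv_s)/s\ge\I(rv_s)/r$ for $s\ge r>0$. The second, $(\A_5)$, says
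that $s\I_\infty(v)-\I(sv)$ is bounded in $s\ge0$ whenever $\I_\infty(v)<+\infty$.

We adapt the classical parabola example of a convex function that is bounded below on
every line but not on the plane \cite[Section~27]{R70}. With $a_+=\max\{a,0\}$, let
\[
b=(1,1)^\top,\qquad \I(x,y)=y-\tfrac14+\bigl(x^2-y+\tfrac12\bigr)_+^2 .
\]
This function is convex and $C^1$, and it vanishes at $0$ together with its gradient.
From $a_+^2\ge\max\{0,\,a-\tfrac14,\,2a-1\}$ we get
\begin{equation}
\I(x,y)\ge\max\{x^2,\ |y|-\tfrac14\}.
\label{low}
\end{equation}
Also, $\I(0,y)=y^2$ for $y\le\frac12$ and $\I(0,y)=y-\frac14$ for $y\ge\frac12$. So
$\I_\infty(0,y)=y$ for $y\ge0$, and $\I_\infty=+\infty$ elsewhere. Thus
$(\A_1)$--$(\A_5)$ hold and $t^*=t_\infty=1$. However,
\[
\J_1\bigl(x,x^2+\tfrac12\bigr)=-x-\tfrac14\to-\infty\quad\text{as }x\to+\infty .
\]
This contradicts \cite[Theorem~4.3]{S} and the boundedness claim in
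\cite[Theorem~4.4]{S}.
\end{example}

\begin{example}
Let $\ell(\lambda)$ be the limit load of $\I_\lambda$. Theorem~5.6 of \cite{S} asserts
that a finite $\lambda^*$ is the only root of $\ell(\lambda)=1$. Take $b$ and $\I$ from
Example~\ref{ex_bound}, $\lambda_0=1/2$, and
\[
\I_\lambda(x,y)=m_\lambda\I(x,y)+\frac{\sqrt{1+x^2}-1}{\lambda},\qquad
m_\lambda=\max\{1,1/\lambda\}.
\]
Then $(\B_5)$ holds, each $\I_\lambda$ satisfies $(\A_1)$--$(\A_5)$, and
$\ell(\lambda)=m_\lambda$ by Theorem~\ref{thm_LL}.

The function $\I_\lambda(x,y)-t(x+y)$ is coercive for $0\le t<m_\lambda$ by
\eqref{low}, and unbounded below along the $y$-axis for $t>m_\lambda$. For
$t=m_\lambda$ it is not coercive. Its minimum over $y$ is then
$(\sqrt{1+x^2}-1)/\lambda-m_\lambda(x+\frac14)$, which is bounded below exactly when
$\lambda\le1$. So for $t<1$ the function is coercive for every $\lambda$, while for
$1\le t\le2$ it is coercive exactly when $\lambda<1/t$ and bounded below exactly when
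$\lambda\le1/t$. This gives the remaining hypothesis $(\B_3)^+_{\lambda,t}$ of that
theorem, and $\lambda^*=1$. Yet $\ell=1$ on all of $[1,+\infty)$.
\end{example}

\section{Conclusion}
\label{sec_concl}

We have reproved the indirect continuation theorem for the abstract SSR method from
one elementary continuity lemma. Three features of the argument may be useful
elsewhere.
\begin{enumerate}
\item The reduction factor belonging to a prescribed work is given by \eqref{first}.
This formula involves only convex problems that are solvable for every $\lambda$, even
beyond FoS.
\item Coercivity of the total energy is needed only at $\lambda_0$. This matters
because, as noted in \cite{S}, the full assumption $(\B_3)$ cannot in general be
checked in advance.
\item The proof of Theorem~\ref{main}(a) does not use $(\B_8)$. The extended system is
therefore solvable even when the work is not monotone in the reduction factor.
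\end{enumerate}

\end{document}
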